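# WEIGHTLESS LEARNING FROM UNCOUNTABLY MANY EVENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stinchcombe showed that the values of a weightless finitely additive probability on a countable field are shared by uncountably many probabilities with disjoint supports. We extend this to uncountable fields generated by Vapnik-Červonenkis (VC) classes, and obtain $2^{\mathfrak c}$ such probabilities on a single null set. Without additional axioms, the extension covers all VC classes on countable spaces, all Littlestone classes, and the field of all semialgebraic sets. It covers all VC classes on all spaces if the dominating and reaping numbers exceed $\aleph_\omega$. This threshold is sharp: under Martin's Axiom, some VC class determines a weightless probability if and only if $\mathfrak c<\aleph_\omega$.

*Key words and phrases.* Finitely additive probabilities, indeterminacy, Vapnik-Červonenkis classes, cardinal characteristics of the continuum.

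## 1. Introduction

Consider a decision maker whose payoff depends on a state in a measurable space $(X,\mathcal X)$. The state is governed by a finitely additive probability $\mu$, and experience has revealed $\mu(C)$ for the events $C$ in a class $\mathcal C\subset\mathcal X$. The beliefs that fit this experience are the elements of
$$\Pi(\mathcal C,\mu)=\{\nu\in\Delta^{fa}:\nu(C)=\mu(C)\text{ for all }C\in\mathcal C\},$$
where $\Delta^{fa}$ is the set of finitely additive probabilities on $\mathcal X$. We study this set when $\mu$ is **weightless**, that is, when $X$ is a countable union of $\mu$-null events.

**Countable fields.** Al-Najjar [1] showed that, for a VC class on a discrete space, there are weightless probabilities that agree on the class and differ by $\frac12$ on other events. Stinchcombe [20, Theorem 1] proved a much stronger conclusion for countable fields $\mathcal C$. For *every* weightless $\mu$, there are uncountably many $\nu\in\Pi(\mathcal C,\mu)$ with disjoint supports, and each of them attains every discrepancy $|\mu(E)-\nu(E)|=r\in(0,1]$ on uncountably many events.

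**An indeterminacy result.** Our Theorem 1 improves Stinchcombe's theorem in three ways.

1. The field may be generated by countably many VC classes, each of which may be uncountable, under any one of three side conditions.
2. The number of generating classes may be any cardinal below both the dominating number $\mathfrak d$ and the reaping number $\mathfrak r$.
3. There is an integer-valued random variable, defined on a $\mu$-null set, that has every possible distribution as $\nu$ varies in $\Pi(\mathcal C,\mu)$. This yields $2^{\mathfrak c}$ disjointly supported probabilities, where $\mathfrak c=2^{\aleph_0}$.

**A determinacy result.** The side conditions can be omitted when $\mathfrak d$ and $\mathfrak r$ exceed $\aleph_\omega$. Theorem 2 shows that $\aleph_\omega$ cannot be replaced by any smaller cardinal. In particular, under the Continuum Hypothesis, a VC class of Borel subsets of $[0,1]$ can determine a weightless probability exactly.

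### 1.1. Uncountable Classes of Events

A class $\mathcal V$ **shatters** a finite set if every subset of that set is cut out by a member of $\mathcal V$. It is a **VC class** if the sizes of the sets it shatters are bounded, and the largest such size is its dimension. Most VC classes used in statistics are uncountable.

It is argued in [20, §3.7] that every VC class $\mathcal V$ has a countable subclass $\mathcal V_0$ with $\Pi(\mathcal V_0,\mu)=\Pi(\mathcal V,\mu)$. This would reduce VC classes to the countable case, but it is not correct. Let $\mathcal V$ consist of the singletons in $[0,1]$. A weightless $\mu$ vanishes on $\mathcal V$. If $\{x\}\notin\mathcal V_0$, then the point mass at $x$ agrees with $\mu$ on $\mathcal V_0$ and not on $\mathcal V$. By Theorem 2, no other argument from the usual axioms of set theory (ZFC) can establish indeterminacy for all VC classes, provided those axioms are consistent.

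### 1.2. Cardinality and Dimension Intuitions

**Cardinality.** A weightless $\mu$ comes with a measurable $h:X\to\mathbb N$ whose level sets are null. To move all of the mass onto a null set $h^{-1}(B)$, we need $B$ to meet $h(C)$ for every observed event $C$ of positive probability. Fewer than $\min\{\mathfrak d,\mathfrak r\}$ requirements of this kind can always be met. An uncountable class, however, may impose $\mathfrak c$ of them.

**Dimension.** The images $h(C)$ of a VC class need not form a VC class. Nevertheless, the requirements they impose all follow from at most $\aleph_\omega$ requirements of the same kind, whatever the size of the space or the class. This is the central step of the paper.

### 1.3. Outline

Section 2 defines our form of indeterminacy and draws three examples from Theorem 1. Section 3 states the general results. Section 4 compares them with earlier work. The proofs of the theorems are in the appendix.

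## 2. Three Examples of Indeterminacy on Uncountable Fields

Everything in this section holds in ZFC.

### 2.1. Observations and Indeterminacy

**2.1.1. Observations.** When a class $\mathcal V$ is observed, the state $x$ produces the vector $(1_C(x))_{C\in\mathcal V}$. Let $K(\mathcal V)$ be the closure of the set of these vectors in the compact space $\{0,1\}^{\mathcal V}$.

A topological space has **tightness at most $\kappa$** if every point in the closure of a set is in the closure of a subset of cardinality at most $\kappa$. We call $\mathcal V$ **$\kappa$-tight** if $K(\mathcal V)$ has this property. Countable classes are $\aleph_0$-tight, since $K(\mathcal V)$ is then metrizable.

**2.1.2. Indeterminacy.** Write $\mathbb N=\{1,2,\dots\}$.

**Definition.** The probability $\mu$ is **universally indeterminate given $\mathcal C$** if there are a $\mu$-null $Z\in\mathcal X$ and a measurable $f:Z\to\mathbb N$ with the following property. For every finitely additive probability $\lambda$ on the subsets of $\mathbb N$, some weightless $\nu\in\Pi(\mathcal C,\mu)$ satisfies $\nu(f^{-1}(B))=\lambda(B)$ for all $B\subset\mathbb N$.

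This implies the conclusion of Stinchcombe's theorem. In his terminology, two probabilities have **disjoint supports** if some event has probability $1$ under one and $0$ under the other. Two events are **$\nu$-distinct** if their symmetric difference is not $\nu$-null. A probability $\nu$ is **full valued** if every event $E$ has measurable subsets of every probability between $0$ and $\nu(E)$.

**Lemma 1.** *If $\mu$ is universally indeterminate given $\mathcal C$, then $\Pi(\mathcal C,\mu)$ contains $2^{\mathfrak c}$ full valued, weightless probabilities with pairwise disjoint supports, all carried by one $\mu$-null set. For each such $\nu$ and each $r\in(0,1]$, there are $\mathfrak c$ events $E$ with $\mu(E)=0$ and $\nu(E)=r$. These are pairwise $\nu$-distinct if $r<1$.*

*Proof.* Identify the target of $f$ with the set of pairs $(k,i)$, $1\le i\le k$. For each of the $2^{\mathfrak c}$ free ultrafilters $U$ on $\mathbb N$, define
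$$\lambda_U(B)=\lim_{k\to U}\frac{|\{i:(k,i)\in B\}|}{k},$$
and let $\nu_U$ be a corresponding element of $\Pi(\mathcal C,\mu)$. For $L\subset\mathbb N$, put $Z_L=f^{-1}\{(k,i):k\in L\}$. Then $\nu_U(Z_L)$ is $1$ if $L\in U$ and $0$ otherwise. This gives the disjoint supports and the case $r=1$.

Let $g=i/k$ where $f=(k,i)$, and let $g=0$ off $Z$. Each $\nu=\nu_U$ satisfies
$$\nu(g\le t)=t\qquad(0\le t\le1).\tag{1}$$
Any probability satisfying (1) is full valued, because $t\mapsto\nu(E\cap\{g\le t\})$ runs continuously from $0$ to $\nu(E)$. For $r<1$, use the events $\{t<g\le t+r\}$, $0\le t\le1-r$. □

The restriction to $r<1$ in the last sentence of the lemma is unavoidable, here and in [20], since events of probability one are never $\nu$-distinct. The number $2^{\mathfrak c}$ is the largest possible when $|\mathcal X|=\mathfrak c$.

### 2.2. Integer Indeterminacy for All VC Classes

**Proposition A.** *Let $\mathcal C$ be the field generated by countably many VC classes of subsets of $\mathbb N$. Every weightless probability on the subsets of $\mathbb N$ is universally indeterminate given $\mathcal C$.*

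*Proof.* This is Theorem 1(a) with $\kappa=\aleph_0$. □

Such a field can have cardinality $\mathfrak c$. For example, identify $\mathbb N$ with the nodes of the infinite binary tree and take the class of branches.

### 2.3. Indeterminacy for Littlestone Classes

A **ladder** of length $q$ in $\mathcal V$ consists of points $x_1,\dots,x_q$ and sets $C_1,\dots,C_q\in\mathcal V$ such that $x_i\in C_j$ exactly when $i\le j$. A **Littlestone class** is a class whose ladders have bounded length. Arbitrary partitions are examples, as is the class of lines in the plane.

**Proposition B.** *On any measurable space, every weightless probability is universally indeterminate given the field generated by countably many Littlestone classes of events.*

*Proof.* A shattered set of size $q$ yields a ladder of length $q$, so a Littlestone class $\mathcal V$ is a VC class. By Theorem 1(b), it suffices to show that $\mathcal V$ is $\aleph_0$-tight.

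Suppose the two iterated limits of $1_{C_j}(x_i)$ exist and differ. Choosing points and sets alternately, and reversing their order if necessary, gives ladders of every length. Hence the iterated limits agree whenever they exist. By Grothendieck's double limit criterion [10], the vectors $(1_C(x))_{C\in\mathcal V}$ form a relatively weakly compact subset of $\ell^\infty(\mathcal V)$. Its weak closure is therefore $K(\mathcal V)$, and the weak and product topologies agree there. By Kaplansky's theorem, the weak topology of a Banach space has countable tightness. □

### 2.4. Indeterminacy in Euclidean Space

An expansion of the real field is **o-minimal** if its definable subsets of $\mathbb R$ are finite unions of points and intervals. The real field is o-minimal, with or without the exponential function. The next result therefore allows the simultaneous observation of all half-spaces, balls, polytopes and solution sets of polynomial inequalities.

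**Proposition C.** *Fix an o-minimal expansion of the real field in a countable language. Let $\mathcal C$ be the field of subsets of $\mathbb R^p$ definable in it with real parameters. Every weightless probability on the Borel subsets of $\mathbb R^p$ is universally indeterminate given $\mathcal C$.*

*Proof.* Each of the countably many formulas defines a class $\mathcal V=\{C_t:t\in\mathbb R^q\}$, and this is a VC class [15]. A point $z\in K(\mathcal V)$ is a limit along an ultrafilter on $\mathbb R^p$. Thus $T_z=\{t:z(C_t)=1\}$ is the trace on $\mathbb R^q$ of a set definable in an ultrapower.

By the Marker-Steinhorn theorem [17], every such trace is definable in the original structure. By cell decomposition, $T_z$ and its complement are $F_\sigma$ sets. So $z\mapsto1_{T_z}$ identifies $K(\mathcal V)$ with a pointwise compact set of Baire class one functions on $\mathbb R^q$. In such a compact set, every point in the closure of a subset is the limit of a sequence from that subset [7]. Hence $\mathcal V$ is $\aleph_0$-tight, and Theorem 1(b) applies. □

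## 3. Indeterminacy for General Spaces and Classes

### 3.1. The Cardinals

The **dominating number** $\mathfrak d$ is the least size of a family of functions $\mathbb N\to\mathbb N$ such that every function is eventually dominated by one of them. The **reaping number** $\mathfrak r$ is the least size of a family of infinite subsets of $\mathbb N$ such that no single set splits each of them into two infinite parts. Both lie between $\aleph_1$ and $\mathfrak c$.

**Martin's Axiom** (MA) says that, in a partial order with no uncountable antichain, any collection of fewer than $\mathfrak c$ dense sets is met by a filter. It implies that $\mathfrak d=\mathfrak r=\mathfrak c$, that $\mathfrak c^{<\mathfrak c}=\mathfrak c$, and that a union of fewer than $\mathfrak c$ meager subsets of a Cantor set is meager. It follows from the Continuum Hypothesis (CH). Both CH and MA $+\ \mathfrak c=\aleph_{\omega+1}$ are consistent relative to ZFC. See [6, 12].

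### 3.2. Indeterminacy

**Theorem 1.** *Let $\mu$ be a weightless probability on a measurable space $(X,\mathcal X)$, and let $\aleph_0\le\kappa<\min\{\mathfrak d,\mathfrak r\}$. Let $\mathcal C\subset\mathcal X$ be the field generated by at most $\kappa$ VC classes. Suppose that at least one of the following holds:*

*(a) some event of cardinality at most $\kappa$ has $\mu$-probability $1$;*

*(b) each generating class is $\kappa$-tight;*

*(c) $\kappa\ge\aleph_\omega$.*

*Then $\mu$ is universally indeterminate given $\mathcal C$.*

The choice $\kappa=\aleph_0$ is always allowed. Every field is generated by its one-element subclasses, so (b) covers every field of cardinality less than $\min\{\mathfrak d,\mathfrak r\}$. With Lemma 1, it contains [20, Theorem 1]. Case (c) is available only when $\min\{\mathfrak d,\mathfrak r\}>\aleph_\omega$, and it then covers arbitrary VC classes on arbitrary spaces.

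The proof uses three lemmas. Given $h:X\to\mathbb N$ and a class $\mathcal D$ of subsets of $X$, a **$\pi$-base for $h(\mathcal D)$** is a family of infinite subsets of $\mathbb N$ such that each $h(C)$, $C\in\mathcal D$, contains one of them.

**Lemma 2.** *For every $d\in\mathbb N$ there is an $m\in\mathbb N$ with the following property. Let $h:X\to\mathbb N$ be any function, and let $\mathcal D$ be a non-empty class that shatters no $d$-point subset of $X$. Suppose that $h(C_1\cap\dots\cap C_m)$ is infinite for all $C_1,\dots,C_m\in\mathcal D$. Then $h(\mathcal D)$ has a $\pi$-base whose cardinality is less than $\aleph_\omega$ and at most $|X|$.*

The second lemma turns a small $\pi$-base into null sets.

**Lemma 3.** *Let $\mathcal N$ be a family of fewer than $\min\{\mathfrak d,\mathfrak r\}$ infinite subsets of $\mathbb N$. Let $\rho$ be a finitely additive probability on the subsets of $\mathbb N$ that vanishes on finite sets. There are disjoint sets $B_1,B_2,\dots$, each meeting every member of $\mathcal N$, with $\rho(\bigcup_jB_j)=0$.*

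The third, a form of the Łoś-Marczewski extension theorem [16], puts mass on these sets.

**Lemma 4.** *Let $\mathcal C\subset\mathcal X$ be a field, $\mu\in\Delta^{fa}$ and $E\in\mathcal X$. If $\mu(C)\le\eta$ for every $C\in\mathcal C$ disjoint from $E$, then $\nu(E)\ge1-\eta$ for some $\nu\in\Pi(\mathcal C,\mu)$.*

### 3.3. Indeterminacy and Decisions

**Corollary 1.1.** *Under the hypotheses of Theorem 1, for every $M\in\mathbb N$ there is a measurable utility function $u:\{0,\dots,M\}\times X\to\{0,1\}$ with the following properties. Action $0$ has expected utility $1$ under $\mu$. For each action, there is a $\nu\in\Pi(\mathcal C,\mu)$ under which that action has expected utility $1$ and all others have expected utility $0$.*

*Proof.* Take $u(0,\cdot)=1_{X\setminus Z}$ and $u(a,\cdot)=1_{f^{-1}(a)}$ for $a\ge1$. Use $\nu=\mu$ for action $0$, and let $\lambda$ be the point mass at $a$ for action $a\geq 1$. □

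Thus no randomized choice guarantees more than $1/(M+1)$ against all the beliefs that fit the observations, although each of those beliefs admits a perfect action.

### 3.4. Determinacy

The bound on $\kappa$ in Theorem 1 cannot be raised in general. Let $\mathfrak u$ be the least size of a base for a free ultrafilter on $\mathbb N$. Such a base determines the corresponding weightless $\{0,1\}$-valued probability, so (a) and (b) do not suffice at $\kappa=\mathfrak u$. Since $\min\{\mathfrak d,\mathfrak r\}=\min\{\mathfrak d,\mathfrak u\}$ (see [19, Lemma 36]), the bound is exact whenever $\mathfrak u\le\mathfrak d$, and in particular under MA.

The cardinal $\aleph_\omega$ in (c) is also exact. Let $\mathcal X^*$ be the $\sigma$-field on $[0,1]$ generated by the unions of fewer than $\mathfrak c$ closed sets. Under CH, this is the Borel $\sigma$-field. Call sets $D_1,\dots,D_e$ **Boolean independent** if all $2^e$ cells of their Venn diagram are non-empty.

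**Theorem 2.** *Assume MA and $\mathfrak c=\aleph_n$, where $n\in\mathbb N$. For each of the following statements, there are a weightless probability $\mu$ on $([0,1],\mathcal X^*)$ and a VC class $\mathcal C\subset\mathcal X^*$, with no $n+2$ Boolean independent members, for which it holds.*

*(a) $\mu$ is $\{0,1\}$-valued and $\Pi(\mathcal C,\mu)=\{\mu\}$.*

*(b) $\mu$ is full valued, and every $\nu\in\Pi(\mathcal C,\mu)$ vanishes on all $\mu$-null events. In particular, $|\mu(E)-\nu(E)|<1$ for all such $\nu$ and all $E\in\mathcal X^*$.*

**Corollary 2.1.** *Under MA, the following are equivalent:*

1. *$\mathfrak c>\aleph_\omega$;*
2. *on every measurable space, every weightless probability is universally indeterminate given every VC class;*
3. *there is no measurable space with a weightless $\mu$ and a VC class $\mathcal C$ such that $\Pi(\mathcal C,\mu)=\{\mu\}$.*

*If ZFC is consistent, statements 2 and 3 are independent of it, even when restricted to $[0,1]$ with its Borel $\sigma$-field.*

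*Proof.* Theorem 1(c) with $\kappa=\aleph_\omega$ shows that 1 implies 2, and clearly 2 implies 3. By König's theorem, $\mathfrak c\ne\aleph_\omega$, so Theorem 2(a) shows that 3 implies 1. For independence, compare CH with MA $+\ \mathfrak c=\aleph_{\omega+1}$. □

### 3.5. The Role of Full Valuedness

Theorem 2(b) rules out only the discrepancy $r=1$. For full valued probabilities, every smaller discrepancy is attained in ZFC, with no side conditions.

**Theorem 3.** *Let $\mu\in\Delta^{fa}$ be full valued, and let $\mathcal C\subset\mathcal X$ be the field generated by countably many VC classes. For every $r\in(0,1)$ there are $\nu\in\Pi(\mathcal C,\mu)$ and $E\in\mathcal X$ with $\nu(E)-\mu(E)=r$.*

## 4. Summary and Complements

### 4.1. Summary

For the uncountable fields of Section 2, exact knowledge of the probabilities of all observed events does not locate the support of a weightless probability. For arbitrary VC classes, the answer depends on the axioms of set theory, and under MA it changes exactly at $\aleph_\omega$. We do not know a necessary and sufficient cardinal condition for statement 2 of Corollary 2.1 in the absence of MA.

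### 4.2. Comparison and Evaluation

**Indeterminacy.** The closest earlier results are those of Al-Najjar [1] and Stinchcombe [20]. From the latter we take the framework and the use of almost disjoint sets to find null events. Theorem 3 raises Al-Najjar's discrepancy from $\frac12$ to any $r<1$, for every full valued probability on every space. Perkowski and Ruf [18, Appendix G] prove a related non-uniqueness result for the countable field generated by the dyadic intervals.

**Approximation.** The compactness facts used in Section 2 are known. On a countable space, a finitely additive probability is also known to be, on any one VC class, the limit of a sequence of finitely supported probabilities. This follows from Bourgain, Fremlin and Talagrand [7]; see Gannon [9]. It offers another starting point for Proposition A. Lemma 2 needs no such approximation, which is why it reaches arbitrary spaces.

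**Null sets.** Lemma 3 is an analogue of Raghavan's theorem [19, Theorem 35] that fewer than $\min\{\mathfrak d,\mathfrak r\}$ infinite sets are all met infinitely often by one set of density zero. It uses the same combination of splitting and non-domination.

**The cardinal $\aleph_\omega$.** The threshold originates in Kuratowski's characterization of the cardinals $\aleph_n$ [13]. It also appears in the undecidable learning problem of Ben-David et al. [4], which concerns a different notion of learning.

Bays, Ben-Neria, Kaplan and Simon [3] studied VC families that cover all finite subsets of a cardinal. Step 1 in our proof of Lemma 2 is a version of their Proposition 3.3 and Remark 3.7. They constructed a covering VC family of finite subsets of $\omega_1$, and Ben-Neria, Kaplan and Peterzil [5] forced such families on $\omega_n$. We use their idea of arranging traces into chains to bound the dimension in Theorem 2.

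What we add to these tools is the iteration that proves Lemma 2, and the construction in Theorem 2 of a VC class that accounts for every null set of a probability on a whole $\sigma$-field.

## Appendix A. Proofs

We use four standard facts.

**(F1)** Finite unions of VC classes are VC classes. Applying a fixed Boolean operation to members of finitely many VC classes gives a VC class, with dimension bounded in terms of their number and dimensions [8, Ch. 4].

**(F2)** A class that shatters no $d$-point set has no $2^d$ Boolean independent members. A class with no $e$ Boolean independent members shatters no $2^e$-point set [2].

**(F3)** For every VC class $\mathcal V$ and $\epsilon>0$, there is an $M$ such that, for every finitely supported probability $Q$:

- any subclass whose distinct members satisfy $Q(C\triangle C')\ge\epsilon$ has at most $M$ members [8, Ch. 4];
- some set of at most $M$ points meets every $C\in\mathcal V$ with $Q(C)\ge\epsilon$ [11].

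**(F4)** For infinite $\kappa$, the compact Hausdorff spaces of tightness at most $\kappa$ are closed under closed subspaces, continuous Hausdorff images and, by Malykhin's theorem, finite products [14].

On any finite subfield, a $\mu\in\Delta^{fa}$ agrees with a finitely supported probability. So (F3) implies that every VC class of events is totally bounded in the pseudometric $\mu(C\triangle C')$.

### Proof of Lemma 2

Call an intersection of between $1$ and $2^d$ members of $\mathcal D$ a *block*. By (F1) and (F2), there is an $e\ge1$, depending only on $d$, such that no $e$ blocks are Boolean independent. Put $m=e2^d$. The hypothesis implies that $X$ is infinite.

Define cardinals $\theta_0,\dots,\theta_d$ in either of two ways:
$$\theta_i=\aleph_{(d-i)e}\ \text{ for all }i,\qquad\text{or}\qquad\theta_i=|X|^+\ \text{ for all }i.$$
In both cases the $\theta_i$ are regular, and they are uncountable for $i<d$. It suffices to show, for each choice, that $h(\mathcal D)$ has a $\pi$-base of cardinality less than $\theta_0$.

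**Step 1.** *Let $i<d$ and $Y\subset X$. Let $D_\xi$, $\xi<\theta_i$, be blocks, any $e$ of which have a common point in $Y$. Then some point of $Y$ lies in $D_\xi$ for at least $\theta_{i+1}$ indices $\xi$.*

For the second choice of cardinals, this is the pigeonhole principle. For the first, write $\theta_{i+1}=\aleph_l$, so that $\theta_i=\aleph_{l+e}$, and suppose the claim fails. For each $a\subset\omega_{l+e}$ with $|a|\le e$, choose $y_a\in Y\cap\bigcap_{\xi\in a}D_\xi$. The set $G(a)=\{\xi:y_a\in D_\xi\}$ contains $a$ and has cardinality less than $\aleph_l$.

For $j=e,e-1,\dots,1$ in turn, choose
$$\xi_j\in\omega_{l+j}\setminus\bigcup\big\{G(a):a\subset\omega_{l+j-1}\cup\{\xi_{j+1},\dots,\xi_e\},\ |a|\le e\big\}.$$
This is possible because the union has cardinality at most $\aleph_{l+j-1}$. The union contains $\omega_{l+j-1}$, so $\xi_1<\dots<\xi_e$.

If $a\subset\{\xi_1,\dots,\xi_e\}$ and $\xi_j\notin a$, then $G(a)$ was avoided in the choice of $\xi_j$. Hence $y_a\in D_{\xi_j}$ exactly when $\xi_j\in a$. The blocks $D_{\xi_1},\dots,D_{\xi_e}$ are therefore Boolean independent, a contradiction.

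**Step 2.** Suppose that $h(\mathcal D)$ has no $\pi$-base of cardinality less than $\theta_0$. We choose $C_\beta\in\mathcal D$, $\beta<\theta_0$, recursively. Write $A_\beta=h(C_\beta)$, and $N(a)=h(\bigcap_{\alpha\in a}C_\alpha)$ for finite non-empty $a$.

Let $\mathcal B_\beta$ be the field on $\mathbb N$ generated by the finite sets and the sets $N(a)$ with $a\subset\beta$. It has cardinality less than $\theta_0$, so its infinite members do not form a $\pi$-base. Choose $C_\beta$ so that $A_\beta$ contains none of them.

Since $\mathcal B_\beta$ is closed under finite modifications, $N\setminus A_\beta$ is infinite for every infinite $N\in\mathcal B_\beta$. Moreover, $N\setminus A_\beta\in\mathcal B_{\beta+1}$. Removing the sets $A_\beta$ in increasing order of $\beta$, we obtain
$$N(a)\setminus\bigcup_{\beta\in b}A_\beta\ \text{ is infinite}\tag{2}$$
whenever $1\le|a|\le m$ and $b$ is a finite subset of $\theta_0$ lying above $\max a$.

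**Step 3.** For $i=0,\dots,d$, we construct points $x_1,\dots,x_i$ and an ordinal $\delta_i\le\theta_0$ of cofinality $\theta_i$ such that, for every $\sigma\in\{0,1\}^i$,
$$T_\sigma=\{\alpha<\delta_i:1_{C_\alpha}(x_j)=\sigma_j\text{ for all }j\le i\}\quad\text{is unbounded in }\delta_i.\tag{3}$$
At $i=d$, this says that $\mathcal D$ shatters $d$ points, which is the desired contradiction.

Start with $\delta_0=\theta_0$, and suppose (3) holds at some $i<d$. Let $W_\sigma$ be the set of $n\in\mathbb N$ for which $\{\beta\in T_\sigma:n\notin A_\beta\}$ is bounded in $\delta_i$. As $\delta_i$ has uncountable cofinality, $W_\sigma\subset A_\beta$ for all sufficiently large $\beta\in T_\sigma$. Put
$$W=\bigcup_\sigma W_\sigma,\qquad Y=X\setminus h^{-1}(W).$$

Let $a\subset\delta_i$ with $1\le|a|\le m$. For each $\sigma$, choose $\beta_\sigma\in T_\sigma$ above $\max a$ with $W_\sigma\subset A_{\beta_\sigma}$. By (2), $N(a)\not\subset W$. That is,
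$$Y\cap\bigcap_{\alpha\in a}C_\alpha\ne\varnothing.\tag{4}$$

Choose bounded intervals $J_\xi\subset\delta_i$, $\xi<\theta_i$, each lying above all of its predecessors. We require that, for every $\sigma$, the interval $J_\xi$ contain

- an ordinal $\alpha(\xi,\sigma)\in T_\sigma$, and
- for each $n\notin W$, an ordinal $\beta(\xi,\sigma,n)\in T_\sigma$ with $n\notin A_{\beta(\xi,\sigma,n)}$.

Each interval has to meet only countably many unbounded sets, and $\delta_i$ has uncountable cofinality $\theta_i$, so the choice is possible.

By (4), any $e$ of the blocks $D_\xi=\bigcap_\sigma C_{\alpha(\xi,\sigma)}$ have a common point in $Y$. Step 1 gives an $x_{i+1}\in Y$ and a set $\Xi\subset\theta_i$ of order type $\theta_{i+1}$ such that $x_{i+1}\in D_\xi$ for all $\xi\in\Xi$. Let $\delta_{i+1}=\sup\bigcup_{\xi\in\Xi}J_\xi$, which has cofinality $\theta_{i+1}$.

Put $n=h(x_{i+1})$, so that $n\notin W$. For all $\xi\in\Xi$ and all $\sigma$,
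$$x_{i+1}\in C_{\alpha(\xi,\sigma)}\qquad\text{and}\qquad x_{i+1}\notin C_{\beta(\xi,\sigma,n)}.$$
Thus both extensions of every $\sigma$ occur unboundedly often below $\delta_{i+1}$. This is (3) at $i+1$. □

### Proof of Lemma 3

Call $B\subset\mathbb N$ *large* if $B\cap N$ is infinite for all $N\in\mathcal N$. Since $|\mathcal N|<\mathfrak r$, every large set splits into two large sets. By repetition, it contains infinitely many disjoint large sets.

Choose disjoint large sets $R_s$ indexed by the finite binary strings $s$. For $N\in\mathcal N$, let
$$g_N(k)=\max_{|s|=k}\ \min(N\cap R_s).$$
Since $|\mathcal N|<\mathfrak d$, there is a $g:\mathbb N\to\mathbb N$ that exceeds each $g_N$ infinitely often. For $z\in\{0,1\}^{\mathbb N}$, define
$$B^z=\bigcup_{k\in\mathbb N}\big(R_{(z_1,\dots,z_k)}\cap[1,g(k)]\big).$$
The terms of this union are disjoint, and the $k$th meets $N$ whenever $g(k)\ge g_N(k)$. So $B^z$ is large.

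If $z\ne z'$, then $B^z\cap B^{z'}$ is finite and hence $\rho$-null. Therefore $\rho(B^z)>0$ for only countably many $z$. Choose a null $B^z$, and take disjoint large sets $B_1,B_2,\dots$ inside it. □

### Proof of Lemma 4

For each finite subfield of $\mathcal C$, choose one point from each atom $A$, taking it in $E$ when possible, and give it mass $\mu(A)$. The union of the atoms disjoint from $E$ has probability at most $\eta$. The resulting probability therefore gives $E$ mass at least $1-\eta$, and it agrees with $\mu$ on the subfield. Direct the finite subfields by inclusion, and let $\nu$ be a cluster point of this net in the compact set $\Delta^{fa}\subset[0,1]^{\mathcal X}$. □

### Proof of Theorem 1

Choose a measurable $h:X\to\mathbb N$ whose level sets are $\mu$-null. Add the countable VC class $\{\{h\ge n\}:n\in\mathbb N\}$ to the generating classes. This preserves the hypotheses and can only shrink $\Pi(\mathcal C,\mu)$. Now every element of $\Pi(\mathcal C,\mu)$ is weightless.

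By (F1), $\mathcal C$ is the union of a collection $\mathfrak V$ of at most $\kappa$ VC classes. Each is obtained by applying a fixed Boolean operation to members of finitely many generating classes. For $\mathcal V\in\mathfrak V$ and rational $\epsilon>0$, write $\mathcal V_\epsilon=\{C\in\mathcal V:\mu(C)\ge\epsilon\}$. The union of these classes is $\mathcal C^+=\{C\in\mathcal C:\mu(C)>0\}$.

**Step 1.** *There is an $X_0\subset X$ that meets every member of $\mathcal C^+$ and satisfies $\min\{|X_0|,\aleph_\omega\}\le\kappa$.*

In case (a), use the given event. In case (c), use $X$.

In case (b), suppose $\mathcal V\in\mathfrak V$ is built from the generating classes $\mathcal G_1,\dots,\mathcal G_q$. Fix a representation of each member of $\mathcal V$. Applying the Boolean operation to the corresponding coordinates maps the closure of the image of $X$ in $\prod_jK(\mathcal G_j)$ continuously onto $K(\mathcal V)$. By (F4), $\mathcal V$ is $\kappa$-tight.

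Fix $\epsilon$ and take $M$ from (F3). For every finite subclass of $\mathcal V_\epsilon$, some set of at most $M$ points meets all of its members. So the closed sets
$$\{(z_1,\dots,z_M)\in K(\mathcal V)^M:z_j(C)=1\text{ for some }j\},\qquad C\in\mathcal V_\epsilon,$$
have the finite intersection property. Let $(z_1,\dots,z_M)$ belong to all of them.

By tightness, there is a set of at most $\kappa$ states whose image in $K(\mathcal V)$ has every $z_j$ in its closure. If $z_j(C)=1$, one of these states lies in $C$. The union of these sets, over all $\mathcal V$ and $\epsilon$, is the required $X_0$.

**Step 2.** *There is a $\pi$-base $\mathcal N$ for $h(\mathcal C^+)$ with $|\mathcal N|\le\kappa$.*

If $C\in\mathcal C^+$, then $C\cap\{h\ge n\}\in\mathcal C^+$ for every $n$. Hence $h(C\cap X_0)$ is infinite.

Fix $\mathcal V\in\mathfrak V$ and $\epsilon$. Choose $d$ larger than the dimension of $\mathcal V$, and take $m$ from Lemma 2. By total boundedness, $\mathcal V_\epsilon$ is a finite union of non-empty subclasses of diameter at most $\epsilon/m$. If $C_1,\dots,C_m$ belong to one such subclass, then
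$$\mu(C_1\cap\dots\cap C_m)\ge\epsilon-(m-1)\epsilon/m>0.$$
Thus Lemma 2 applies to the traces of the subclass on $X_0$ and the restriction of $h$ to $X_0$. It gives a $\pi$-base of cardinality at most $\kappa$. Since $h(C\cap X_0)\subset h(C)$, we may take $\mathcal N$ to be the union of these $\pi$-bases over all $\mathcal V$, all $\epsilon$ and all the subclasses.

**Step 3.** Apply Lemma 3 to $\mathcal N$ and $\rho=\mu\circ h^{-1}$. Put $Z_j=h^{-1}(B_j)$ and $Z=\bigcup_jZ_j$, and let $f=j$ on $Z_j$. Then $\mu(Z)=0$, and each $Z_j$ meets every member of $\mathcal C^+$. Lemma 4 with $\eta=0$ gives $\nu_j\in\Pi(\mathcal C,\mu)$ with $\nu_j(Z_j)=1$.

For a finitely additive probability $\lambda$ on the subsets of $\mathbb N$, define
$$\nu(E)=\int_{\mathbb N}\nu_j(E)\,d\lambda(j).$$
Then $\nu\in\Pi(\mathcal C,\mu)$. Since $\nu_j(f^{-1}(B))=1_B(j)$, we have $\nu(f^{-1}(B))=\lambda(B)$ for all $B\subset\mathbb N$. □

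### Proof of Theorem 2

We treat both parts at once. Put $w_k=1$ for all $k\in\mathbb N$ in part (a), and $w_k=k$ in part (b). We construct $\mathcal C$ and $\mu$ so that every member of $\mathcal C$ has probability $1$, and every null event is disjoint from some member of $\mathcal C$.

**Step 1: Preparations.** Since $\mathfrak c^{<\mathfrak c}=\mathfrak c$, we can list $\mathcal X^*$ as $\{E_\gamma:\gamma<\omega_n\}$. We need the following observation.

(†) *If $P\subset[0,1]$ is a Cantor set, $R$ is meager in $P$, and $E\in\mathcal X^*$, then $P\setminus R$ contains a Cantor set that is nowhere dense in $P$ and is either contained in $E$ or disjoint from $E$.*

Under MA, a union of fewer than $\mathfrak c$ closed subsets of $P$ differs from the union of their relative interiors by a meager set. Hence $E\cap P$ has the Baire property in $P$. One of $(P\cap E)\setminus R$ and $(P\setminus E)\setminus R$ is non-meager. It contains an uncountable $G_\delta$ set, and therefore a Cantor set. Passing to a nowhere dense Cantor subset proves (†).

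We also need Kuratowski's map. For each ordinal $\alpha\le\omega_l$, $l$ finite, there is a map $F$ from the subsets of $\alpha$ of size at most $l$ to countable subsets of $\alpha$ such that
$$\text{every finite }b\subset\alpha\text{ has a subset }s\text{ with }|s|\le l\text{ and }b\subset F(s).\tag{5}$$
For $l=0$, take $F(\varnothing)=\alpha$. For $l\ge1$, each $\gamma<\alpha$ has cardinality at most $\aleph_{l-1}$. Induction and a bijection give such a map $F_\gamma$ on $\gamma$, with $l-1$ in place of $l$. Put $F(\varnothing)=\varnothing$, and $F(s)=\{\gamma\}\cup F_\gamma(s\setminus\{\gamma\})$ when $\gamma=\max s$.

Fix the resulting $F$ for $\alpha=\omega_n$ and $l=n$. Note that $\max F(s)=\max s$ for non-empty $s$.

**Step 2: A forest of Cantor sets.** We construct *nodes* $(k,S)$, where $k\in\mathbb N$ and $S\subset\omega_n$ is finite. Each node has an index set $I(k,S)\subset\{1,\dots,w_k\}$ and Cantor sets $P(k,S,i)$, $i\in I(k,S)$.

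Begin with the nodes $(k,\varnothing)$, with $I(k,\varnothing)=\{1,\dots,w_k\}$ and with all the sets $P(k,\varnothing,i)$ pairwise disjoint. The nodes with $\max S=\gamma$ will be added at stage $\gamma$. Let $\mathcal T_\gamma$ be the set of nodes present before that stage. For $\gamma<\omega_n$, it has cardinality less than $\mathfrak c$.

Let $J$ assign a subset of $I(k,S)$ to each node in $\mathcal T_\gamma$. For finite $a\subset\gamma$ and $j\in\mathbb N$, an *$(a,j)$-witness for $J$* is a node $(k,S)\in\mathcal T_\gamma$ with
$$a\subset S,\qquad k\ge j,\qquad|J(k,S)|>(1-1/j)w_k.$$
Call $J$ *ample at $\gamma$* if it has a witness for every such pair $(a,j)$. We keep $I$ ample at every $\gamma\le\omega_n$. This holds at $0$ and passes to limit ordinals, so it remains to describe stage $\gamma$.

*Choosing candidates.* For $(k,S)\in\mathcal T_\gamma$ and $i\in I(k,S)$, use (†) to choose a Cantor set $Q_\gamma(k,S,i)\subset P(k,S,i)$ that is

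- nowhere dense in $P(k,S,i)$,
- disjoint from all previously chosen sets $Q_\beta(k,S,i)$, $\beta<\gamma$, and
- either contained in $E_\gamma$ or disjoint from it.

The sets to be avoided have meager union in $P(k,S,i)$ by MA. Define
$$J_\gamma(k,S)=\{i\in I(k,S):Q_\gamma(k,S,i)\cap E_\gamma=\varnothing\}.$$
Let $I_\gamma=J_\gamma$ if $J_\gamma$ is ample at $\gamma$, and let $I_\gamma=I$ otherwise. In either case, $I_\gamma$ is ample at $\gamma$.

*Selecting nodes.* Let $\Sigma_\gamma$ be the collection of sets $s$ with $\max s=\gamma$ and $|s|\le n$. A *condition* is a function $p$ on a finite subset of $\Sigma_\gamma$ such that each $p(s)$ is a finite chain, under inclusion, of finite subsets of $F(s)\cap\gamma$. A condition is extended by enlarging its domain and its chains. Each coordinate has only countably many possible values. By the $\Delta$-system lemma, this partial order has no uncountable antichain.

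Say that $p$ *accepts* a finite $S\subset\gamma$ if, for every $s\in\Sigma_\gamma$ with $s\subset S\cup\{\gamma\}$, the chain $p(s)$ is defined and has $S\cap F(s)$ as a member.

For each $(a,j)$, consider the conditions that accept the set $S$ of some $(a,j)$-witness $(k,S)$ for $I_\gamma$. They form a dense set. Indeed, given $p$, enlarge $a$ to contain every ordinal occurring in a member of a chain of $p$, and take a witness $(k,S)$ for the enlarged set and $j$. For each of the finitely many relevant $s$, the set $S\cap F(s)$ contains every member of $p(s)$. It can therefore be added to that chain, or used to start one if $p(s)$ is undefined.

There are fewer than $\mathfrak c$ pairs $(a,j)$, so MA gives a filter $G_\gamma$ meeting all of these dense sets. For each $(k,S)\in\mathcal T_\gamma$ such that some member of $G_\gamma$ accepts $S$, add the node $(k,S\cup\{\gamma\})$, with
$$I(k,S\cup\{\gamma\})=I_\gamma(k,S),\qquad P(k,S\cup\{\gamma\},i)=Q_\gamma(k,S,i)\quad(i\in I_\gamma(k,S)).$$
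Then $I$ is ample at $\gamma+1$. Let $C_\gamma$ be the union of the Cantor sets attached to these new nodes. There are fewer than $\mathfrak c$ of them, so $C_\gamma\in\mathcal X^*$. This completes stage $\gamma$.

Put $\mathcal C=\{C_\gamma:\gamma<\omega_n\}$.

**Step 3: The dimension.** By construction, $P(k,S,i)$ and $P(k',S',i')$ meet only if $(k,i)=(k',i')$ and one of $S,S'$ is an initial segment of the other. In that case the two sets are nested. Consequently,
$$x\in P(k,S,i)\text{ and }\max S=\gamma\quad\Longrightarrow\quad\{\beta\le\gamma:x\in C_\beta\}=S.\tag{6}$$

Let $b\subset\omega_n$ have $n+2$ elements, and choose $s\subset b$ as in (5). Then $\gamma=\max s$ is also $\max b$. Pick distinct $\alpha,\beta\in b\setminus s$. Both lie in $F(s)\cap\gamma$.

Suppose $x\in\bigcap_{\xi\in s}C_\xi$, and put $S_x=\{\xi<\gamma:x\in C_\xi\}$. By (6), $S_x$ is accepted by a member of $G_\gamma$. Also $s\subset S_x\cup\{\gamma\}$. Hence $S_x\cap F(s)$ belongs to $p(s)$ for some $p\in G_\gamma$.

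Any two members of $G_\gamma$ have a common extension, so the sets $S_x\cap F(s)$ form a chain. Thus $\bigcap_{\xi\in s}C_\xi$ cannot meet both $C_\alpha\setminus C_\beta$ and $C_\beta\setminus C_\alpha$. So $\mathcal C$ has no $n+2$ Boolean independent members, and it is a VC class by (F2).

**Step 4: The probability.** For each finite $a\subset\omega_n$ and $j\in\mathbb N$, choose an $(a,j)$-witness $(k,S)$ for $I$. Choose one point from each $P(k,S,i)$, $i\in I(k,S)$, and let $\mu_{a,j}$ be the uniform distribution on these points. Direct the pairs $(a,j)$ coordinatewise, and let $\mu$ be a cluster point of this net in $\Delta^{fa}$.

Since $\mu_{a,j}(C_\gamma)=1$ when $\gamma\in a$, we have $\mu(C_\gamma)=1$ for all $\gamma$. Each set $X_k=\bigcup_iP(k,\varnothing,i)$ is $\mu$-null, as is the complement of $\bigcup_kX_k$. So $\mu$ is weightless.

In part (a), each $\mu_{a,j}$ is a point mass, so $\mu$ is $\{0,1\}$-valued. In part (b), let $g=i/k$ on $P(k,\varnothing,i)$ and $g=0$ elsewhere. Along the net, $k\to\infty$ and $|I(k,S)|/k\to1$. Hence $\mu$ satisfies (1) and is full valued.

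**Step 5: The null sets.** Suppose that $J_\gamma$ is not ample at $\gamma$, and that it has no $(a_0,j_0)$-witness. Take $a\supset a_0\cup\{\gamma\}$ and $j\ge2j_0$, and let $(k,S)$ be the node used for $\mu_{a,j}$.

The node $(k,S\cap\gamma)$ belongs to $\mathcal T_\gamma$ and satisfies $a_0\subset S\cap\gamma$ and $k\ge j_0$. Therefore
$$|J_\gamma(k,S\cap\gamma)|\le\Big(1-\frac1{j_0}\Big)w_k,\qquad\text{while}\qquad|I(k,S)|>\Big(1-\frac1{2j_0}\Big)w_k.$$
For every $i\in I(k,S)\setminus J_\gamma(k,S\cap\gamma)$, we have
$$P(k,S,i)\subset Q_\gamma(k,S\cap\gamma,i)\subset E_\gamma.$$
It follows that $\mu_{a,j}(E_\gamma)\ge1/(2j_0)$ for all such $(a,j)$, and so $\mu(E_\gamma)>0$.

Hence, if $\mu(E_\gamma)=0$, then $J_\gamma$ is ample at $\gamma$, and the construction gives $C_\gamma\cap E_\gamma=\varnothing$. Every $\nu\in\Pi(\mathcal C,\mu)$ has $\nu(C_\gamma)=1$, and so $\nu(E_\gamma)=0$. This proves (b). In part (a), every event or its complement is $\mu$-null, so $\nu=\mu$. □

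### Proof of Theorem 3

By (F1), $\mathcal C$ is the union of an increasing sequence of VC classes $\mathcal V_k$. Put $\epsilon=(1-r)/3$ and $\mathcal D_k=\{C\in\mathcal V_k:\mu(C)\ge2\epsilon\}$. We construct disjoint events $H_k$ such that $\mu(H_k)\le\epsilon2^{-k}$ and $H_k$ meets every member of $\mathcal D_k$.

Given $H_1,\dots,H_{k-1}$, let $R$ be the complement of their union. Then $\mu(C\cap R)\ge\epsilon$ for all $C\in\mathcal D_k$. By total boundedness, there is a finite $\mathcal E\subset\mathcal D_k$ such that every member of $\mathcal D_k$ is at distance less than $\epsilon^22^{-k}$ from a member of $\mathcal E$.

Since $\mu$ is full valued, there is an $H_k\subset R$ that contains exactly the fraction $\epsilon2^{-k}$ of the mass of each cell in the partition of $R$ generated by $\mathcal E$. Then $\mu(H_k\cap C)\ge\epsilon^22^{-k}$ for $C\in\mathcal E$. Hence $\mu(H_k\cap C)>0$ for all $C\in\mathcal D_k$, as required.

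Partition $\mathbb N$ into more than $1/\epsilon$ infinite sets. For one of them, $L$, the event $E=\bigcup_{k\in L}H_k$ has $\mu(E)\le\epsilon$. Because $L$ is infinite and the $\mathcal D_k$ increase, $E$ meets every $C\in\mathcal C$ with $\mu(C)\ge2\epsilon$.

Lemma 4 gives a $\nu'\in\Pi(\mathcal C,\mu)$ with $\nu'(E)\ge1-2\epsilon$, so that $\nu'(E)-\mu(E)\ge r$. A suitable convex combination $\nu$ of $\nu'$ and $\mu$ satisfies $\nu(E)-\mu(E)=r$. □
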